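# Limits of Stack Algorithms for Bandwidth Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yehuda, Beder and Cohen approximate the *Bandwidth Allocation Problem* (BAP) by filling slices of the bandwidth with narrow requests, using one Local Ratio pass per slice. As the requests become narrow, the guarantee of a pass with a slice of width $\alpha$ tends to $\alpha/(1+\alpha)$ of the optimum. We ask how far a pass can be improved in the fixed-order stack model of Borodin, Cashman and Magen, which places no limit on computation.

For deterministic algorithms whose order is monotone in profit among otherwise identical requests, we find the limit exactly. It is the root $\rho(\alpha)$ of $\rho\,(1+\ln\frac{1}{1-\rho})=\alpha$, and $\rho(1)\approx 0.5536$. No such algorithm exceeds this value, and a new one approaches it as the bandwidths tend to zero. It follows that no choice of slices and of such passes lifts the slice-by-slice analysis above $1-1/e$. For an arbitrary fixed order and $\alpha=1$ we prove a bound of $0.69$, even with randomized decisions. The best previous bound that we know of in this model is $0.913$, for requests of bandwidth $1/2$.

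## 1 Introduction

An instance of BAP is a finite set $\mathcal I$ of requests for a link of capacity 1. A request $I_j=(s_j,t_j,b_j,p_j)$ asks for bandwidth $b_j$ during the time interval $(s_j,t_j)$ and offers a profit $p_j$. The task is to find a most profitable subset that never overloads the link. In the *Storage Allocation Problem* (SAP), each chosen request must also receive a fixed contiguous part of the capacity. When all bandwidths equal $1/k$, both problems become weighted interval scheduling on $k$ machines.

The usual Local Ratio algorithm for such problems has two phases. It first scans the requests by end time and pushes some of them on a stack. It then pops the stack and accepts requests as long as they fit. We study the best guarantee of an algorithm of this form when its designer may choose both the scanning order and the rule for pushing.

### 1.1 Prior Work and Our Contribution

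Two-phase algorithms for scheduling were developed by Bar-Noy et al. [3] and by Berman and DasGupta [5]. For bandwidths at most $\epsilon$, Bar-Yehuda, Beder and Cohen [4, Lemma 2] gave a pass that uses only a slice of width $\alpha$ and earns a fraction $(\alpha-\epsilon)/(1+\alpha-\epsilon)$ of the optimum for the whole link. Repeating it over many slices gives nearly $1-1/e$ for narrow requests. This leads to their guarantee of nearly $(2+1/(e-1))^{-1}$ for BAP and SAP.

Other methods give better ratios. Calinescu et al. [7] handle narrow requests almost optimally by rounding a linear program. Grandoni, Mömke and Wiese [9] gave an approximation scheme for a generalization of BAP, and Mömke and Wiese [10] obtained nearly $32/63$ for SAP. Our bounds therefore concern the method and not the complexity of the problems.

Borodin, Cashman and Magen [6] introduced the stack model in order to prove such bounds. They showed that no fixed-order stack algorithm exceeds $0.913$ for interval scheduling on two machines. We know of no stronger bound for any number of machines, and of no single pass over the requests with a guarantee above $1/2$ for arbitrarily narrow requests.

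We prove three results for instances with bandwidths at most $\epsilon$. Call an order *monotone* if requests that differ only in profit are sorted by profit, in either direction.

1. For every $\epsilon>0$, no deterministic stack algorithm with a monotone order and width $\alpha$ has a guarantee above $\rho(\alpha)$ (Theorem 1).
2. For every $\epsilon>0$, no stack algorithm of width 1 has a guarantee above $0.69$. This holds for every fixed order, even with randomized pushes (Theorem 2).
3. For $\epsilon<\min\{\alpha,1\}$, a deterministic stack algorithm that scans by end time has guarantee $(1-\epsilon)\rho(\alpha-\epsilon)$ (Theorem 3). Hence the first bound is tight for every $\alpha$ as $\epsilon\to0$.

So the pass of [4] can be improved, at full width from $1/2$ to about $0.5536$. On the other hand, two slices of [4] already give nearly $5/9$, which no single deterministic monotone pass can reach. Moreover, $1-1/e$ is the most that the analysis of [4] can certify from such passes (Corollary 1).

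Theorems 1 and 2 use instances with equal bandwidths $1/k$, so they also hold against the SAP optimum. They do not improve the bound of [6] for $k=2$, and they do not cover orders that are random or chosen adaptively. We leave open whether a non-monotone order or randomized pushes can exceed $\rho(1)$.

Several tools are borrowed. The use of Ramsey's theorem to make an algorithm depend only on relative order follows Yao [12]. Slowly rising offers come from one-way trading [8], and exponential prices from online routing [1]. The tree in Lemma 4 is in the spirit of lower bounds for non-preemptive call control [2].

## 2 Preliminaries

### 2.1 Problem Formulation

A set of requests *fits into* $\alpha$ if its active requests have total bandwidth at most $\alpha$ at every time. We write $p(\mathcal S)$ for the profit of a set $\mathcal S$. Throughout, $\mathrm{OPT}(\mathcal I)$ is the largest profit of a subset of $\mathcal I$ that fits into 1. An instance is *$\epsilon$-narrow* if all its bandwidths are at most $\epsilon$. It is a *$k$-machine instance* if they all equal $1/k$.

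The function
$$\varphi(r)=r\Big(1+\ln\frac1{1-r}\Big)$$
increases continuously from $0$ to $\infty$ on $[0,1)$. Let $\rho$ be its inverse. For $0<r<1$ we have $\ln\frac1{1-r}<\frac r{1-r}$, which gives $\ln\frac1{1-r}<\varphi(r)<\frac r{1-r}$. Hence, for every $\alpha>0$,
$$\frac{\alpha}{1+\alpha}<\rho(\alpha)<1-e^{-\alpha}. \tag{1}$$

### 2.2 The Stack Model

We use the fixed-order packing model of [6], with a parameter for the width of the slice.

**Definition 1.** *A stack algorithm of width $\alpha$ has a total order $\prec$ on all possible requests, fixed in advance. It works in two phases.*

- *Push phase. The instance is scanned in the order $\prec$, and each request is pushed or discarded. The decision is an arbitrary function of this request and the earlier ones. In a randomized algorithm it may also depend on random bits.*
- *Pop phase. The pushed requests are taken in reverse order. Each is accepted if it fits into $\alpha$ together with those already accepted.*

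*The algorithm has guarantee $r$ on a class of instances if its expected profit is at least $r\cdot\mathrm{OPT}(\mathcal I)$ for every $\mathcal I$ in the class.*

The algorithm is not told when the input ends. Thus its decisions on a prefix of an instance agree with its decisions on the whole instance.

**Definition 2.** *An order is monotone if, for all $s,t,b$, it lists the requests $(s,t,b,p)$ by increasing $p$ or by decreasing $p$. The direction may depend on $s,t,b$.*

This condition says nothing about requests with different intervals. Sorting by start time, end time, length, profit or profit per unit area gives a monotone order when ties are broken lexicographically.

The pass of [4] scans by end time, and its acceptance test is slightly stricter than that of Definition 1. On $k$-machine instances it is exactly our test for some width at most $\alpha$, so our bounds apply to it.

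The next observation explains why we consider only narrow requests.

**Lemma 1.** *No deterministic stack algorithm of width 1 has a positive guarantee on all BAP instances.*

*Proof.* Let $n=2m^2$. Consider the wide requests $(i,i+1,1,1)$ and the narrow requests $(0,n+1+i,1/n,1)$, for $1\le i\le n$. The requests of either kind fit together, but no wide request fits with a narrow one.

Follow $\prec$ until $m^2$ requests of one kind have appeared. Form an instance from $m$ of these and $m^2$ later requests of the other kind. If none of the later requests is pushed, the profit is at most $m$ and the optimum is $m^2$. Otherwise, end the instance at the first such push. The profit is then 1 and the optimum is at least $m$. So the guarantee is at most $1/m$, for every $m$. $\square$

### 2.3 Homogeneous orders

In this subsection and in Section 3, the constructed requests have bandwidth $1/k$, where $k\ge2$, and positive integer profits. We write $(J,p)$ for the request with time interval $J$ and profit $p$.

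**Fact 1 (Ramsey [11]).** *If the $d$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $d$-element subsets of one color.*

An order is *homogeneous* if the comparison of $(J,p)$ with $(J',p')$ depends only on $p$, $p'$ and the relations $<,=,>$ among the four endpoints.

**Lemma 2.** *For every order $\prec$ there is a homogeneous order $\prec^*$ with the following property. For every finite family of requests, some strictly increasing map of their endpoints turns the order $\prec^*$ on the family into the order $\prec$ on its image.*

*Proof.* For each $n$, color every set of four integers by the way $\prec$ orders the requests that have endpoints in this set and profit at most $n$. Fact 1 gives infinite sets $\mathbb N\supseteq X_1\supseteq X_2\supseteq\cdots$ such that the $n$-th coloring is constant on $X_n$.

For endpoints in $X_n$ and profits at most $n$, a comparison now depends only on the profits and the relations among the endpoints. (If there are fewer than four distinct endpoints, add larger points of $X_n$.) Since the sets are nested, the outcome is the same for all large $n$. Define $\prec^*$ by this outcome.

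Mapping the endpoints of a finite family increasingly into $X_n$, for large $n$, gives the stated property. The property also shows that $\prec^*$ is a total order. $\square$

An increasing map of endpoints preserves feasibility and profits. Each construction below is a finite family, and the algorithm is tested on subsets of it. We may therefore build the family for $\prec^*$ and run the algorithm on its image. By the same property, $\prec^*$ is monotone if $\prec$ is. So we assume that $\prec$ itself is homogeneous.

Write $J\Subset J'$ if the closure of $J$ lies in $J'$. We use two relations on profits.

- The profit $u$ *shields* $v$ if $(J',u)\prec(J,v)$ whenever $J\Subset J'$. By homogeneity, if $u$ does not shield $v$, then $(J,v)\prec(J',u)$ whenever $J\Subset J'$. Considering three nested intervals shows that shielding is transitive.
- We write $u\lhd v$ if every request of profit $u$ precedes every request of profit $v$.

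**Lemma 3.** *For every finite set $P$ of positive integers, at least one of the following holds.*

*(a) For some positive integer $\lambda$, no member of $\lambda P$ shields a member of $\lambda P$, itself included.*

*(b) There are profits $w_1<w_2<\cdots$ with $w_i\lhd w_j$ for all $i<j$.*

*(c) There is an infinite set $V$ of profits such that, for each finite subset of $V$, arbitrarily large profits shield all its members.*

*Proof.* Suppose (a) fails. Taking rapidly growing values of $\lambda$, we obtain increasing sequences $(u_i)$ and $(v_i)$ such that $u_i$ shields $v_i$. By Fact 1, we may assume that $u_j$ shields $v_i$ either for all $i<j$ or for no $i<j$. The first case gives (c).

In the second case, transitivity shows that $u_j$ does not shield $u_i$ for $i<j$. Let $i<j<l$, and let $J,J'$ be any intervals. Choose $A\Subset J'$, and choose $B$ with $J\Subset B$ and $A\Subset B$. Then
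$$(J,u_i)\prec(B,u_j)\prec(A,v_j)\prec(J',u_l).$$
Thus $u_i\lhd u_l$ whenever $l\ge i+2$, and $w_i=u_{2i}$ gives (b). $\square$

## 3 Inapproximability bounds

Let $a=\lfloor\alpha k\rfloor$ be the number of requests that the algorithm can keep active at once. We assume $a\ge1$, since otherwise it accepts nothing.

In our constructions, disjoint intervals have disjoint closures. A *bundle* on $J$ consists of $k$ requests of equal profit whose intervals are distinct small perturbations of $J$. The perturbations are small enough to preserve disjointness and $\Subset$ between the intervals of the construction.

To bound a randomized algorithm, we give a distribution on instances and bound the expected profit for each fixed choice of its random bits.

### 3.1 Orders with shielding

We first dispose of case (c). Here a valuable long request is scanned first, and it survives only if the algorithm never fills the slice above it.

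**Lemma 4.** *If (c) holds, then a stack algorithm of width $\alpha$, even a randomized one, has guarantee at most $a/(a+k-1)$ on $k$-machine instances.*

*Proof.* Fix $m\ge2$. By Fact 1, we can choose $m$ members of $V$, each at least $m$ times the previous one, such that either every larger member shields every smaller one, or none does. We build a rooted tree with levels $1,\dots,m$. A node at level $i$ has a value $c_i$ and, if $i<m$, has $d_i$ children.

- If no larger member shields a smaller one, let $c_1<\dots<c_m$ be the chosen members. Put $d_i=1$, and give the nodes intervals with parent $\Subset$ child.
- Otherwise, let $c_1>\dots>c_m$ be the chosen members. Put $d_i=\lceil mc_i/c_{i+1}\rceil$, and give the children of each node disjoint intervals with child $\Subset$ parent.

Each node carries a bundle on its interval, and each request of the bundle has profit equal to the node's value. In both cases:

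- the bundle of a node precedes the bundles of its descendants;
- two requests intersect exactly when their nodes lie on a common root-to-leaf path;
- $g_i:=d_ic_{i+1}/c_i\ge m$.

Each node at level $i<m$ is *open* independently with probability $1/g_i$, and leaves are not open. A node is *present* if all its proper ancestors are open. The expected total value of the present nodes at any one level is then $c_1$.

Take a large profit $H$ that shields $c_1,\dots,c_m$. Place $R=\lceil H/(amc_1)\rceil$ independent copies of the tree in disjoint time ranges. The instance consists of the bundles of all present nodes and one *long* request of profit $H$ that strictly contains all the copies. The long request is scanned first. Below, asymptotic notation refers to $H\to\infty$ with the tree fixed.

*The optimum.* Let $Y$ be the total value of the present nodes. Then $H\le a\,\mathbb E Y=H+O(1)$ and $\operatorname{Var}Y=O(H)$. The present nodes that are not open have disjoint intervals, and their expected total value is at least $(1-1/m)\mathbb EY$. Taking $k-1$ requests from each of them, together with the long request, gives
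$$\mathbb E\,\mathrm{OPT}\ge H\Big(1+\big(1-\tfrac1m\big)\frac{k-1}{a}\Big).$$

*The algorithm.* Define $x(v)$ for present nodes $v$, from the root down, by
$$x(v)=\min\Big\{\text{number of requests pushed at }v,\ \ a-\sum_{v'\text{ a proper ancestor of }v}x(v')\Big\}.$$
Let $G$ be the sum, over present nodes, of $x(v)$ times the value of $v$.

If the long request is not accepted, the profit is at most $aY$. If it is accepted, then at most $a-1$ other accepted requests are active at any time. So no pushed request was refused, and the profit is $H+G$. In both cases the profit is at most $\max\{H,aY\}+G$. The variance bound gives $\mathbb E\max\{H,aY\}=H+o(H)$.

It remains to bound $\mathbb EG$. Whether $v$ and its descendants are open affects only requests that come after the bundle of $v$. Hence, for every leaf $\ell$ at or below $v$,
$$\mathbb E[x(v)\mid v\text{ present}]=\mathbb E[x(v)\mid \ell\text{ present}].$$
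Level $i$ of one tree contributes to $\mathbb EG$ exactly $c_1$ times the average of the left side over that level. So the whole tree contributes $c_1$ times the average, over its leaves $\ell$, of
$$\mathbb E\Big[\sum_{v\text{ on the path to }\ell}x(v)\ \Big|\ \ell\text{ present}\Big]\le a.$$
Thus $\mathbb EG\le Rac_1=H/m+O(1)$, and the expected profit is at most $(1+1/m+o(1))H$. Let $H\to\infty$ and then $m\to\infty$. $\square$

### 3.2 Monotone orders

A *ramp family of length $B$* has parameters $\lambda>0$, $H\ge k^3$ and $M\ge BH$. It consists of the following requests, scanned in this order:

1. the *base*, a set of pairwise disjoint requests of total profit $\lambda H$;
2. the *ramp*, requests of profits $\lambda,2\lambda,\dots,M\lambda$, each of whose intervals contains all intervals of the base.

The algorithm must keep pushing ramp requests to follow the optimum. Its $a$-th such push costs it the entire base.

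**Lemma 5.** *Suppose that the order admits ramp families of arbitrarily large length. If a deterministic stack algorithm of width $\alpha$ with this order has guarantee $r_0$ on $k$-machine instances, then $(1-1/k)r_0\le\rho(\alpha)$.*

*Proof.* Put $r=(1-1/k)r_0$. An instance with one request shows that $r<1$, and we may assume $r>0$. Take a ramp family of large length $B$ and divide all profits by $\lambda H$. The base now has profit 1, and ramp request $i$ has profit $x_i/k$, where $x_i=ki/H$.

Consider a prefix that contains everything before ramp request $i$. The base fits together with any $k-1$ ramp requests, so the optimum of the prefix is at least
$$1+\frac{(k-1)(i-k)}{H}\ \ge\ \Big(1-\frac1k\Big)(1+x_i). \tag{2}$$

Let $y_1<y_2<\cdots$ be the values $x_i$ of the pushed ramp requests. Put $A_j=(y_1+\dots+y_j)/k$, with $A_0=0$. On the prefix that ends just before the $j$-th of these pushes, the profit is at most $1+A_{j-1}$. By (2),
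$$1+A_{j-1}\ge r(1+y_j). \tag{3}$$
In particular $1+A_j\le(1+A_{j-1})(1+\frac1{rk})$, so $1+A_j\le e^{\alpha/r}$ for $j\le a$. If fewer than $a$ ramp requests were pushed, the whole family would give $e^{\alpha/r}\ge r(1+x_M)\ge r(1+kB)$. This is false for large $B$.

So there is an $a$-th push. Put $y=y_a$, and end the instance at this push. The $a$ pushed ramp requests are popped first and accepted, and they block every base request. By (2),
$$A_a\ge r(1+y). \tag{4}$$

For $j\le a$ and $u\in[A_{j-1},A_j]$, we have $y_j\le y$, and (3) gives $y_j\le(u+1-r)/r$. Together with (4), this yields
$$\alpha\ \ge\ \frac ak=\sum_{j=1}^a\frac{A_j-A_{j-1}}{y_j}\ \ge\ \int_0^{r(1+y)}\max\Big\{\frac1y,\ \frac r{u+1-r}\Big\}\,du .$$

If $y<(1-r)/r$, the integral is at least $r(1+y)/y>r/(1-r)>\varphi(r)$.

Otherwise $u_0=r(1+y)-1$ is nonnegative. Use the second term of the maximum on $[0,u_0]$ and the first on $[u_0,u_0+1]$. The integral is at least
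$$r\ln\frac{ry}{1-r}+\frac1y=r\ln\frac1{1-r}+r\Big(\ln(ry)+\frac1{ry}\Big)\ge\varphi(r),$$
because $\ln x+1/x\ge1$ for $x>0$. In both cases $r\le\rho(\alpha)$. $\square$

**Theorem 1.** *Let $\alpha>0$ and $k\ge2$. A deterministic stack algorithm of width $\alpha$ with a monotone order has guarantee at most $\frac{k}{k-1}\rho(\alpha)$ on $k$-machine instances. Hence, for every $\epsilon>0$, its guarantee on $\epsilon$-narrow instances is at most $\rho(\alpha)$.*

*Proof.* If (c) holds, then Lemma 4 and (1) bound the guarantee by
$$\frac a{a+k-1}\le\frac k{k-1}\cdot\frac{\alpha}{1+\alpha}<\frac k{k-1}\rho(\alpha).$$
Otherwise, fix any positive integer $B$ and apply Lemma 3 to $P=\{1,\dots,Bk^3\}$.

In case (a), strictly nested requests with profits in $\lambda P$ are scanned from the inside out. Give the innermost one profit $\lambda k^3$ and the following ones profits $\lambda,2\lambda,\dots,Bk^3\lambda$. This is a ramp family of length $B$.

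In case (b), fix an interval $J$. Since $w_1<w_2$ and $(J,w_1)\prec(J,w_2)$, monotonicity implies that the requests on $J$ are scanned by increasing profit. Let the base consist of $k^3w_2$ disjoint requests of profit $w_1$ inside $J$. Let the ramp consist of $(J,iw_2)$ for $1\le i\le Bk^3w_1$. The base precedes the ramp because $w_1\lhd w_2$. This is a ramp family of length $B$, with $\lambda=w_2$ and $H=k^3w_1$.

Lemma 5 now gives the first statement. The second follows by letting $k\to\infty$. $\square$

Suppose that slices are filled one after another, each from the remaining requests, by passes with guarantees $r_1,\dots,r_m$. The analysis in [4, Claim 1] certifies the guarantee $1-\prod_i(1-r_i)$ for the union.

**Corollary 1.** *Let $\epsilon>0$, and let $\alpha_1,\dots,\alpha_m$ be positive widths with sum at most 1. Suppose that $r_i$ is a guarantee, on $\epsilon$-narrow instances, of a deterministic stack algorithm of width $\alpha_i$ with a monotone order. Then $1-\prod_i(1-r_i)<1-1/e$.*

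*Proof.* By Theorem 1 and (1), $1-r_i>e^{-\alpha_i}$ for every $i$. $\square$

The passes of [4] approach this bound. The corollary limits what can be deduced from the guarantees of the individual passes in this way. It does not determine the true worst case of an algorithm with several passes.

### 3.3 Arbitrary orders

Without monotonicity, case (b) need not provide a ramp. We can still imitate a request of any value by many disjoint requests of smaller profit. The algorithm may treat these differently from one another, so we need an input sequence that does not react to its decisions.

Fix a rational $\gamma>1$ and an integer $N<k$. Put $\theta=1-1/\gamma$ and $\sigma=2\theta/3$. Consider a sequence of abstract items in rounds $i=0,\dots,N-1$. Round $i$ has one *special* item of value $\sigma\gamma^i$, followed by $k$ *ordinary* items of value $\gamma^i/k$. The sequence stops after a random round $T\le N-1$, where $\Pr[T\ge i]=\gamma^{-i}$ for $0\le i\le N-1$.

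We have $\mathbb E\gamma^T=1+(N-1)\theta\ge N\theta$. Take all the special items up to round $T$ and $k-N$ ordinary items of round $T$. These are at most $k$ items, and their expected value is at least
$$N\sigma+\Big(1-\frac Nk\Big)N\theta\ \ge\ \frac53\Big(1-\frac Nk\Big)N\theta. \tag{5}$$

**Lemma 6.** *Mark any fixed set of items. Let $W$ be the value of the last $k$ marked items in rounds $0,\dots,T$, or of all of them if there are fewer. Then $\mathbb EW\le1.15\,N\ln\gamma+2$.*

*Proof.* Number the marked ordinary items consecutively, and split them into $k$ classes by residue modulo $k$. For a class, let $W'$ be the value of the special items counted in $W$, plus $k$ times the value of the items of this class counted in $W$. Then $W$ is the average of $W'$ over the classes, so it suffices to bound $\mathbb EW'$.

Let the items of the class lie in rounds $i_1<\dots<i_c$. For $j<c$ put $q_j=1-\gamma^{-(i_{j+1}-i_j)}$. Item $j<c$ of the class is counted only if $i_j\le T<i_{j+1}$, so it contributes at most $q_j$ to $\mathbb EW'$. The last item contributes at most 1.

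Each special item contributes at most $\sigma$. Suppose that its round $i$ satisfies $i_j<i\le i_{j+1}$ for some $j\le c-2$. Then it precedes items $j+1$ and $j+2$ of the class, so it is not counted when $T\ge i_{j+2}$. This lowers the bound on its contribution by $\sigma\gamma^{i-i_{j+2}}$. For fixed $j$, these reductions sum to
$$\frac\sigma\theta\,q_j(1-q_{j+1})=\frac23\,q_j(1-q_{j+1}).$$
Bounding the contribution of the last two items of the class by 2, we obtain
$$\mathbb EW'\le N\sigma+2+\sum_{j=1}^{c-2}\frac{q_j+2q_jq_{j+1}}3\le N\sigma+2+\sum_{j=1}^{c-1}\frac{q_j+2q_j^2}3 .$$

The function $g(q)=1.45\ln\frac1{1-q}-q-2q^2$ is nonnegative on $[0,1)$. Indeed, $g(0)=0$ and $g'$ has the sign of $4q^2-3q+0.45$. So the only interior local minimum is at $q=(3+\sqrt{1.8})/8$, where $g(q)>1.134-1.132>0$.

Since $\sum_j\ln\frac1{1-q_j}\le N\ln\gamma$ and $\sigma\le\frac23\ln\gamma$, we conclude that $\mathbb EW'\le\frac{2+1.45}{3}N\ln\gamma+2$. $\square$

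**Theorem 2.** *For every $\delta>0$ and all sufficiently large $k$, every stack algorithm of width 1 has guarantee at most $0.69+\delta$ on $k$-machine instances. This holds for every fixed order, even with randomized pushes. Hence, for every $\epsilon>0$, its guarantee on $\epsilon$-narrow instances is at most $0.69$.*

*Proof.* If (c) holds, Lemma 4 gives the bound $k/(2k-1)\le2/3$. Assume that (c) fails, and fix $\eta>0$. Put $\tau_{2i+1}=\sigma\gamma^i$ and $\tau_{2i+2}=\gamma^i/k$ for $0\le i<N$.

We construct layers $j=1,\dots,2N$. Layer $j$ has $n_j$ disjoint intervals and a profit $w_j$. Each interval of layer $j+1$ strictly contains $n_j/n_{j+1}$ intervals of layer $j$. An interval carries one request of profit $w_j$ if $j$ is odd, and a bundle of such requests if $j$ is even. We require that the layers are scanned in increasing order and that, for some $\Lambda>0$,
$$\Lambda\tau_j\le n_jw_j\le(1+\eta)\Lambda\tau_j\qquad\text{for all }j. \tag{6}$$

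Scale the rational numbers $\tau_j$ to integers and apply Lemma 3 to them. In case (a), take $n_j=1$ and let $w_j$ be the corresponding members of $\lambda P$. In case (b), take $w_1<\dots<w_{2N}$ from the given sequence, and put
$$n_{2N}=1,\qquad n_j=n_{j+1}\Big\lceil\frac{\tau_jw_{j+1}}{\tau_{j+1}w_j}\Big\rceil .$$
If the ratios $w_{j+1}/w_j$ are chosen large enough, then (6) holds.

The random instance consists of layers $1,\dots,2T+2$. It is a prefix of the whole family, so the push decisions do not depend on $T$. Taking all its odd layers and $k-N$ requests from each bundle of its last layer shows that $\mathbb E\,\mathrm{OPT}$ is at least $\Lambda$ times the bound in (5).

Each interval of layer 1 determines a *chain* of nested intervals, one per layer. When a request of a chain is popped, the accepted requests that meet it are exactly the accepted requests of that chain, and all of them share a point with it. So the algorithm accepts exactly the last $k$ pushed requests of each chain, or all of them if there are fewer.

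Each interval of layer $j$ lies in a fraction $1/n_j$ of the chains. Thus the profit is the average, over chains, of
$$\sum_j n_jw_j\cdot(\text{number of accepted requests of the chain in layer }j).$$
Apply Lemma 6 to each chain, marking its pushed requests. By (5) and (6), the guarantee is at most
$$\frac{(1+\eta)(1.15\,N\ln\gamma+2)}{\frac53(1-N/k)\,N(1-1/\gamma)} .$$
Choose $\eta$ and $\gamma-1$ small, then $N$ large, and then $k$ large. The expression approaches $1.15\cdot\frac35=0.69$. $\square$

## 4 A matching stack algorithm

In the pass of [4], a pushed request charges later intersecting requests at a constant rate. We let this charge grow as more bandwidth is pushed above the request. Each increase is recorded at the end time of the request that causes it.

Let $0<\epsilon<\min\{\alpha,1\}$, and put
$$\beta=\alpha-\epsilon,\qquad r=\rho(\beta),\qquad v^*=r\ln\frac1{1-r}=\beta-r,\qquad K(v)=\frac{1-r}{r}\,e^{\min\{v,v^*\}/r}.$$
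Then $K'=K/r$ on $(0,v^*)$, and $K=1/r$ on $[v^*,\infty)$. Consequently
$$rK(0)=1-r,\qquad \int_0^\infty K'=1,\qquad\int_0^\beta K=1+r. \tag{7}$$

Order the requests lexicographically by $(t,s,b,p)$. This order is monotone. Let $I_1,\dots,I_n$ be an $\epsilon$-narrow instance in this order. Write $j\to f$ if $j>f$ and $s_j<t_f$, that is, if $I_j$ comes later than $I_f$ and intersects it. All requests $j\to f$ are active together with $I_f$ just before time $t_f$. Also, if $j\to f$ and $f<i<j$, then $j\to i$.

---

**Algorithm 1** Push phase with rising prices

1. $F\leftarrow\emptyset$
2. **for** $j=1$ to $n$ **do**
3. &emsp; $F_j\leftarrow\{f\in F: j\to f\}$
4. &emsp; $z_j\leftarrow p_j-b_j\sum_{f\in F_j}y_f$
5. &emsp; **if** $z_j>0$ **then**
6. &emsp;&emsp; $y_j\leftarrow z_jK(0)+\sum_{f\in F_j}z_f\,\big(K(u_f+b_j)-K(u_f)\big)$
7. &emsp;&emsp; $u_f\leftarrow u_f+b_j$ for every $f\in F_j$
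8. &emsp;&emsp; $u_j\leftarrow0$, push $I_j$, and add $j$ to $F$
9. &emsp; **end if**
10. **end for**

---

The pop phase is that of Definition 1. From now on $F$ and $u_f$ denote final values, and $S\subseteq F$ is the set of accepted indices.

**Lemma 7.** $\mathrm{OPT}(\mathcal I)\le\sum_{f\in F}z_f\,(1+K(u_f))$.

*Proof.* Every request satisfies $p_j=z_j+b_j\sum_{f\in F_j}y_f$, and $z_j\le0$ for $j\notin F$. Sum this identity over an optimal solution. The requests $j\to f$ in that solution have total bandwidth at most 1, and $y_f\ge0$. So the sum is at most $\sum_{f\in F}(z_f+y_f)$. The increments in Step 6 telescope, which gives $\sum_{f\in F}y_f=\sum_{f\in F}z_fK(u_f)$. $\square$

**Lemma 8.** $p(S)\ge(1-\epsilon)\,r\sum_{f\in F}z_f\,(1+K(u_f))$.

*Proof.* For $i\in F$, let $\ell_i$ be the total bandwidth of the accepted requests $j\to i$. Request $i$ is accepted exactly when $\ell_i+b_i\le\alpha$. Hence
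$$i\in F\setminus S\quad\Longrightarrow\quad \ell_i>\beta. \tag{8}$$
Summing Step 4 over $S$ gives $p(S)=\sum_{j\in S}z_j+\sum_{i\in F}y_i\ell_i$.

For $f\in F$, let $C_f=\{j\in F:j\to f\}$. Divide $[0,u_f)$ into consecutive segments $B_{fj}$ of lengths $b_j$, for $j\in C_f$ in increasing order. Substituting Step 6 gives $p(S)=\sum_{f\in F}z_fG_f$, where
$$G_f=\mathbf 1[f\in S]+K(0)\,\ell_f+\sum_{j\in C_f}\ell_j\int_{B_{fj}}K' .$$
By (7), $r(1+K(u_f))\ge1$. It therefore suffices to prove that
$$G_f+\epsilon\ge r\,(1+K(u_f))\qquad\text{for every }f\in F. \tag{9}$$

Fix $f$. Let $U$ be the union of the segments $B_{fj}$ with $j\in C_f\cap S$, so that $|U|=\ell_f$. Put $D=\int_{[0,u_f)\setminus U}K'$. By (8), the terms of $G_f$ with $j\notin S$ sum to at least $\beta D$.

Now let $j\in C_f\cap S$. Every later member $j'$ of $C_f$ satisfies $j'\to j$, and $b_j\le\epsilon$. Thus $\ell_j\ge|U\cap(v,\infty)|-\epsilon$ for all $v\in B_{fj}$. Using $\int_0^\infty K'=1$ and then exchanging the order of integration, we get
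$$\begin{aligned}
G_f+\epsilon&\ge\mathbf 1[f\in S]+\beta D+K(0)|U|+\int_U|U\cap(v,\infty)|\,K'(v)\,dv\\
&=\mathbf 1[f\in S]+\beta D+\int_U\Big(K(0)+\int_{U\cap[0,w]}K'\Big)\,dw .
\end{aligned}$$
The last integrand is nonnegative and is at least $K(w)-D$. So every measurable $U'\subseteq U$ satisfies
$$G_f+\epsilon\ge\mathbf 1[f\in S]+(\beta-|U'|)\,D+\int_{U'}K. \tag{10}$$

*The request $f$ is accepted.* Take $U'=U\cap[0,v^*]$. Then $\beta-|U'|\ge r$, and
$$\int_{U'}K=r\int_UK'=r\,(K(u_f)-K(0)-D).$$
The right side of (10) is at least $1+rK(u_f)-rK(0)=r(1+K(u_f))$.

*The request $f$ is refused.* By (8), $|U|>\beta$. Take any $U'\subseteq U$ with $|U'|=\beta$. Since $K$ is nondecreasing and at most $1/r$, the right side of (10) is at least
$$\int_0^\beta K=1+r\ge r(1+K(u_f)).$$

This proves (9) in both cases. $\square$

**Theorem 3.** *For $0<\epsilon<\min\{\alpha,1\}$, there is a deterministic stack algorithm of width $\alpha$, with a monotone order, that has guarantee $(1-\epsilon)\rho(\alpha-\epsilon)$ on $\epsilon$-narrow instances. It uses $O(n^2)$ arithmetic operations and evaluations of $K$. Hence the best guarantee of deterministic stack algorithms of width $\alpha$ with monotone orders, on $\epsilon$-narrow instances, tends to $\rho(\alpha)$ as $\epsilon\to0$.*

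*Proof.* The guarantee follows from Lemmas 7 and 8. Each request takes $O(n)$ operations in each phase. The last statement follows from Theorem 1 and the continuity of $\rho$. $\square$
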